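# Minimax Rates for Inverting Functional-Input Gaussian Processes with Limited Runs and Waves

Claude

*Autonomous unpublished manuscript*

*Abstract:* Functional-input Gaussian processes (FIGPs) were introduced to help recover an unknown function, such as a refractive index, from one observed output of an expensive simulator. We determine what this recovery costs. The $L$ simulator outputs are independent FIGPs with a known common Matérn correlation of smoothness $\nu$, the unknown input lies in a Sobolev ball, and the squared error is averaged over the simulator and Gaussian measurement noise. For sequential designs with $n$ runs, we find the minimax risk up to constants, uniformly in $n$, $L$ and the noise levels. For any fixed number of parallel batches, or waves, we find it up to powers of $\log(enL)$. A fixed number of waves matches sequential design at all noise levels, up to such factors, if and only if $\nu>1$, and the least such number is explicit. With noiseless data, this number of waves reaches the best possible rate, up to logarithms, with $L$ runs. One wave fewer requires at least $\exp(L^c)$ runs for some $c>0$ and all large $L$.

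## 1. Introduction

Many computer experiments are conducted to solve an inverse problem. An output of a physical system has been measured, and a costly simulator is used to find the input that produced it. It is common to model the simulator by a Gaussian process (GP) and to infer the input from a limited number of runs (Higdon et al., 2008). In history matching, the runs are made in a few parallel batches called *waves*, each placed in the region that earlier waves left plausible (Craig et al., 1997; Vernon et al., 2010). The experimenter must decide how many runs and how many waves to use.

This paper studies that decision when the unknown is a function. Sung et al. (2024) introduced FIGPs for an inverse scattering problem, and modeled the principal component scores of the far-field pattern as independent FIGPs of the material function. For their nonlinear kernel, they proved a prediction bound that decays only logarithmically in the number of runs. They named identification of the input as the ultimate goal and left it open, together with the construction of efficient designs. Sung, Song and Hung (2023) then developed a Bayesian method for this task and assessed it numerically.

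Existing theory bounds the error of a surrogate-based posterior by the prediction error of the surrogate (Stuart and Teckentrup, 2018; Helin et al., 2023). Sequential designs have been proposed and, in some cases, proved consistent (Sinsbeck and Nowak, 2017; Lartaud et al., 2024); see Roberts et al. (2026) for a review. The effect of batching has been quantified for convex optimization (Nemirovski, 1994; Duchi et al., 2018) and for kernel bandits in fixed dimension (Li and Scarlett, 2022; Ma et al., 2026). Fyodorov (2019) used the replica method to study recovery of a vector from a *known* Gaussian random map. To our knowledge, the minimax risk of recovering a functional input from limited runs has not been determined for any number of waves.

We determine it for independent outputs with a known common Matérn correlation. As in the prediction theory of Sung et al. (2024), the error is averaged over the GP. There are three findings.

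1. A sequential design attains the rate of a fully known simulator with a constant number of runs per recoverable coefficient, and fewer runs do not suffice. This holds for every $\nu>0$, although the simulator need not be differentiable.
2. For each fixed number of waves, the minimax risk is given, up to logarithms, by an explicit recursion.
3. A fixed number of waves matches sequential design, up to logarithms and at all noise levels, exactly when $\nu>1$. With noiseless data, removing one wave from the least sufficient number raises the cost from $L$ runs to at least $\exp(L^c)$.

Several ingredients are borrowed. That many independent random fields reveal the geometry of their arguments underlies the latent metric model of Whiteley et al. (2022). Our designs use the central differences of Kiefer and Wolfowitz (1952) and a determinant argument for greedy selection like that of DeVore et al. (2013). Nested priors are customary in lower bounds for batched optimization. The main new step is the lower bound for waves. It shows that the fine scales of the simulator act as independent measurement noise unless the previous waves could already have placed the unknown in a short list of small balls.

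Section 2 states the model. Section 3 gives the rates, and Section 4 interprets them for inverse scattering. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. The Inverse Problem for Functional-Input Gaussian Processes

Let $\|\cdot\|$ be the norm of $L_2(\Omega)$ and $\{\phi_j\}$ an orthonormal basis. The unknown input $g^\dagger$ lies in
$$V=\Big\{g:\sum_{j\ge1}\langle g,\phi_j\rangle^2/\lambda_j\le1\Big\},\qquad \lambda_1\ge\lambda_2\ge\cdots,\quad \lambda_j\asymp j^{-2s},\quad s>0 .$$
The main example is the unit ball of the reproducing kernel Hilbert space (RKHS) of a Matérn kernel $\Phi$ with smoothness $\nu_1$ on a convex body $\Omega\subset\mathbb R^d$. This is a Sobolev ball with $s=\nu_1/d+1/2$.

The simulator $F=(f_1,\dots,f_L)$ has independent components $f_l\sim\mathcal{FIGP}(0,K)$, that is, centered GPs on $L_2(\Omega)$ with the nonlinear kernel
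$$K(g,g')=\psi(\gamma\|g-g'\|),\qquad \psi(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(2\sqrt\nu r)^\nu B_\nu(2\sqrt\nu r). \tag{2.1}$$
Here $B_\nu$ is the modified Bessel function of the second kind. We observe
$$y_l=f_l(g^\dagger)+\sigma_l\varepsilon_l,\qquad l=1,\dots,L, \tag{2.2}$$
where the $\varepsilon_l$ are independent standard normal variables, independent of $F$. The set $V$ and the parameters $\nu,\gamma>0$ and $\sigma_l\ge0$ are known. Outputs with unequal variances reduce to (2.2) by rescaling, so $\sigma_l$ is the noise-to-signal ratio of output $l$.

A *run* at $g\in L_2(\Omega)$ returns $F(g)$ exactly. A *$B$-wave procedure* makes at most $n$ runs in $B$ batches and returns an estimate $\hat g$. The size and inputs of a batch may depend on $y$, on earlier batches and on independent randomization. The minimax risk is
$$R_{n,B}=\inf\ \sup_{g^\dagger\in V}\mathbb E\|\hat g-g^\dagger\|^2,$$
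where the infimum is over these procedures and the expectation includes $F$. We write $R_{n,\infty}$ when the number of waves is unrestricted, and $R^{\rm or}$ for the oracle risk, when $\hat g$ may use $y$ and all of $F$.

Define
$$\omega(u)=1-\psi(\gamma\sqrt u),\qquad \beta(u)=\omega(u)/u,$$
so that $\mathbb E\{f_l(g)-f_l(g')\}^2=2\omega(\|g-g'\|^2)$. The rates are expressed through
$$N(w,v)=\sum_{l=1}^L\frac{w}{w+v+\sigma_l^2}.$$
This is the effective number of outputs that can detect a signal of variance $w$ when the surrogate has error variance $v$.

Constants $c,C>0$ may change from line to line. They may depend on $\nu$, $\gamma$, $(\lambda_j)$ and, when it is fixed, $B$. They never depend on $n$, $L$ or $(\sigma_l)$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for two-sided bounds. With $\ell=\log(enL)$, we write $X\lessapprox Y$ for $X\le C\ell^CY$, and $X\approx Y$ for two-sided bounds of this kind.

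## 3. Minimax Rates of Inversion

### 3.1 Sequential designs

Recovering the first $m$ coefficients of $g^\dagger$ leaves a squared error of order $m^{-2s}$. The number of recoverable coefficients turns out to be the real number
$$m_*=\min\{m\ge1:\ N(\omega(m^{-2s}),0)\le m\}. \tag{3.1}$$

**Theorem 1.** *In the model of Section 2, for all $n,L\ge1$ and all $\sigma_l\ge0$,*
$$R^{\rm or}\asymp m_*^{-2s},\qquad R_{n,\infty}\asymp\min(n,m_*)^{-2s}.$$
*The upper bound is attained with $O(1+\log\min(n,m_*))$ waves and with inputs in a fixed multiple of $V$.*

Thus order $m_*$ runs are necessary and sufficient for the oracle rate. The procedure correlates the current residuals with central differences of the simulator, and then projects onto a convex set. Its differences have a step comparable to the current error, so it needs no derivatives.

For example, if all $\sigma_l$ equal $\sigma\le\sqrt L$ and $\nu\ne1$, then
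$$m_*\asymp\min\big\{L,\ (L/\sigma^2)^{1/(2s\min(\nu,1)+1)}\big\}.$$
At a fixed positive noise level, a rough simulator therefore permits faster recovery than a smooth one, because it separates nearby inputs more strongly.

### 3.2 Designs with a fixed number of waves

Set $m_0=1$ and $u_b=m_b^{-2s}$, and define
$$m_{b+1}=\min\big\{m\ge m_b:\ N\big(\beta(u_b)m^{-2s},\,u_b^{\nu}\big)\le m\big\}. \tag{3.2}$$

**Theorem 2.** *In the model of Section 2, fix $B\ge1$. For all $n,L\ge1$ and all $\sigma_l\ge0$,*
$$R_{n,B}\approx\min(n,m_B)^{-2s}.$$

The recursion has a direct interpretation. After $b$ waves, the input is located to squared distance about $u_b$. The next wave can learn the simulator in that region down to the same scale. The learned part responds to a squared displacement $m^{-2s}$ with variance about $\beta(u_b)m^{-2s}$. The finer scales have variance about $u_b^\nu$ and act as additional noise. Making the wave larger improves this only by powers of $\log n$.

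The lower bound permits arbitrary inputs and data-dependent wave sizes. The design attaining the upper bound is bounded in $L_2(\Omega)$, but it is not confined to $V$.

### 3.3 Selection of the number of waves

Let $\bar\nu=\max(\nu,1)$ and
$$\alpha_B=\min\Bigg\{1,\ \frac1{2s+1}\sum_{i=0}^{B-1}\Big(\frac{2s\bar\nu}{2s+1}\Big)^i\Bigg\}.$$

**Corollary 1.** *In the model of Section 2, fix $B\ge1$.*

1. *For all noise levels, $R_{n,B}\lessapprox\min(n,m_*^{\alpha_B})^{-2s}$.*
2. *If all $\sigma_l=0$, then $m_*=L$ and $R_{n,B}\approx\min(n,L^{\alpha_B})^{-2s}$. In this case, for each $\alpha>\alpha_B$ there is $c>0$ such that, for large $L$, the bound $R_{n,B}\le L^{-2s\alpha}$ forces $n\ge\exp(L^c)$.*
3. *The relation $R_{n,B}\approx R_{n,\infty}$ holds uniformly in $n$, $L$ and $(\sigma_l)$ if and only if $\alpha_B=1$. Some finite $B$ has this property if and only if $\nu>1$.*

With noiseless data, one wave of $L^{1/(2s+1)}$ runs already gives the polynomial rate $L^{-2s/(2s+1)}$, up to logarithms. A logarithmic prediction bound therefore says little about inversion. However, one wave never matches sequential design uniformly, and two waves do so exactly when $\nu\ge2s+1$.

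### 3.4 Generalization to weaker norms and the linear kernel

A simulator may be insensitive to high frequencies of its input. Let $\Psi$ be a kernel on $\Omega$ with eigenfunctions $\phi_j$ and nonincreasing eigenvalues of order $j^{-2p}$, $p>0$. For example, $\Psi=\Phi$ gives $p=s$. Put
$$\langle g,g'\rangle_\Psi=\int_\Omega\int_\Omega g(\mathbf x)g'(\mathbf x')\Psi(\mathbf x,\mathbf x')\,d\mathbf x\,d\mathbf x'.$$
The loss is still measured in $L_2(\Omega)$, and constants may now depend on $\Psi$.

**Corollary 2.** *Replace $s$ by $s+p$ in the definitions of $m_*$, $u_b$ and $m_b$.*

1. *For $K(g,g')=\psi(\gamma\|g-g'\|_\Psi)$, Theorems 1 and 2 hold as stated, with the exponent $-2s$ in the risks.*
2. *For the linear kernel $K(g,g')=\langle g,g'\rangle_\Psi$, take $\omega(u)=u/2$. Then $R_{n,1}\asymp R_{n,\infty}\asymp\min(n,m_*)^{-2s}$.*

In these models, the need for several waves comes from nonlinearity.

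## 4. Implications for the Inverse Scattering Problem

Sung et al. (2024) work with $d=2$ and use Matérn smoothness $5/2$. Taking $\nu_1=5/2$ gives $s=7/4$. Table 1 lists the resulting rates for the kernel (2.1). For $\nu=5/2$, three waves are necessary and sufficient to reach the oracle exponent with polynomially many runs.

| Smoothness | $B=1$ | $B=2$ | $B=3$ | $B=4$ | Oracle |
|---|---|---|---|---|---|
| $\nu\le1$ | 0.78 | 1.38 | 1.85 | 2.22 | 3.5 |
| $\nu=3/2$ | 0.78 | 1.69 | 2.74 | **3.5** | 3.5 |
| $\nu=5/2$ | 0.78 | 2.29 | **3.5** | 3.5 | 3.5 |
| $\nu=9/2$ | 0.78 | **3.5** | 3.5 | 3.5 | 3.5 |

*Table 1. The exponent $a$ in $R_{n,B}\approx L^{-a}$ for $s=7/4$, noiseless data and $n\ge L$. Boldface marks the first wave count that reaches the oracle exponent.*

The theory also bears on dimension reduction of the far-field pattern. Since $m_*\le L$, retaining a fixed number of principal components leaves a positive worst-case error however many runs are made. By (3.1), the value of a component depends on its variance relative to the noise, and not on its share of the total variance.

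For example, suppose the component variances decay geometrically, so that $\sigma_l=\sigma e^{l}$, and let $L\ge\log(1/\sigma)$. Then $m_*\asymp\log(1/\sigma)$ as $\sigma\to0$. The oracle risk has the order $\{\log(1/\sigma)\}^{-2s}$ familiar from severely ill-posed problems, and order $\log(1/\sigma)$ sequential runs attain it.

## 5. Concluding Remarks

Within the FIGP model, the accuracy of inversion is now determined as a function of the runs, the outputs and the noise, and up to logarithms for every fixed number of waves. The smoothness $\nu$ decides how many waves are needed.

The results average over the GP. They do not assert that the Helmholtz far-field map behaves like a typical draw. They also assume a known correlation shared by all outputs. The logarithmic powers in Theorem 2 are not sharp and grow with $B$, and its estimator searches a large finite set. Estimated hyperparameters and a fast estimator for few waves remain to be studied.

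# Supplementary Materials

## S1. Preliminaries

Let $K_g=K(g,\cdot)$, and let $\|\cdot\|_K$ be the norm of the RKHS of $K$. We realize $f_l(g)=W_l(K_g)$. Here $W_l(a)$ is the series obtained by multiplying the coordinates of $a$ in an orthonormal basis by independent standard normal coefficients, and it is set to zero where it diverges. Given finitely many observations, the coefficients are again Gaussian, with square-summable mean and covariance at most the identity. By induction, the usual conditioning formulas hold for sequentially chosen inputs. No continuity of sample paths is needed.

Let $P_M$ project onto the span of $\phi_1,\dots,\phi_M$, and write $x_j=\langle x,\phi_j\rangle$. Put $E_M=\operatorname{span}\{\phi_j:M<j\le2M\}$ and $c_0=\min(1,\inf_jj^{2s}\lambda_j)$. For $g,g'\in V$,
$$\|(I-P_M)(g-g')\|\le2\lambda_{M+1}^{1/2}\lesssim M^{-s}. \tag{S1.1}$$
Every subset of $V$ contains an $M^{-s}$-net of itself with at most $e^{CM}$ points (Kolmogorov and Tikhomirov, 1959).

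The integral formula for $B_\nu$ gives the Schoenberg (1938) representation
$$K(g,g')=\int_0^\infty e^{-t\|g-g'\|^2}\mu(dt),\qquad \mu(dt)=\frac{(\nu\gamma^2)^\nu}{\Gamma(\nu)}t^{-\nu-1}e^{-\nu\gamma^2/t}\,dt. \tag{S1.2}$$

**Lemma 1.** *The function $\omega$ is increasing and concave, and $\beta(\Lambda u)\le\beta(u)\le\Lambda\beta(\Lambda u)$ for $\Lambda\ge1$. On each bounded interval $(0,U]$,*
$$\omega'(u)\asymp\beta(u),\qquad|\omega''(u)|\lesssim\frac{\beta(u)}u,\qquad
\beta(u)\asymp\begin{cases}u^{\nu-1},&\nu<1,\\ \log(e+1/u),&\nu=1,\\ 1,&\nu>1.\end{cases}$$
*For $T\ge1$, we have $\mu((T,\infty))\asymp T^{-\nu}$ and $\int_0^Tt\,\mu(dt)\le2\beta(1/T)$.*

*Proof.* Differentiate $\omega(u)=\int(1-e^{-tu})\mu(dt)$ and split the integrals at $t=1/u$. The density of $\mu$ is at most $Ct^{-\nu-1}$ everywhere, and has this order for $t\ge1$. The last claim uses $x\le2(1-e^{-x})$ on $[0,1]$. ∎

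Since $\beta$ is decreasing, induction gives $1\le m_b\le m_*\le L$. By continuity, equality holds in (3.1) at $m_*$ if $m_*>1$, and in (3.2) at $m_{b+1}$ if $m_{b+1}>m_b$.

We use the following form of Fano's inequality, where $I$ denotes mutual information.

**Lemma 2.** *Let $G$ be uniform on an $M$-dimensional ball of radius $\rho$, and let $Q<2^M$ points be computed from data $Z$. The probability that one of them is within $\rho/2$ of $G$ is at most $\{I(G;Z)+\log2\}/(M\log2-\log Q)$.*

*Proof.* Under the product of the marginal laws, the event has probability at most $Q2^{-M}$. Apply the data processing inequality for relative entropy to its indicator. ∎

## S2. Proof of Theorem 1

Since $R^{\rm or}\le R_{n,\infty}$ for all $n$, the three bounds below prove the theorem.

### S2.1 The upper bound

Let $m=\min(n,m_*)$. If $m$ is below a large constant, return $\hat g=0$. Otherwise the weights
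$$\pi_l=\frac{\omega(m^{-2s})}{\omega(m^{-2s})+\sigma_l^2}\in(0,1]$$
have sum at least $m$. Put $r_0=\lambda_1^{1/2}$ and
$$\kappa=\inf_{0<r\le r_0}\frac{\omega'(9r^2)}{\omega'(r^2)}\in(0,1],\qquad r_k=(1-\kappa/2)^kr_0 .$$
Let $M_k\asymp r_k^{-1/s}$ be the least integer with $2\lambda_{M_k+1}^{1/2}\le\kappa r_k/4$. Let $J$ be the largest integer with $r_J\ge C_1m^{-s}$. Choose $C_1\ge1$ large enough that $\sum_{k<J}(2M_k+1)\le m$.

Since $J\lesssim\log m$, we may assume $J\le m/2$. Filling sets one at a time, each with overshoot at most one, gives disjoint sets of outputs $S_0,\dots,S_{J-1}$ with
$$\sum_{l\in S_k}\pi_l\ge\frac{m}{4(J-k)^2}.$$

Start from $z_0=0$. At stage $k$, write $z=z_k$ and $r=r_k$, and run the simulator at $z$ and at $z\pm2r\phi_j$ for $j\le M_k$. Define $\hat x=\sum_{j\le M_k}\hat x_j\phi_j$ by
$$\hat x_j=\frac{\sum_{l\in S_k}\pi_l\{y_l-f_l(z)\}\{f_l(z+2r\phi_j)-f_l(z-2r\phi_j)\}}{8r\,\omega'(r^2)\sum_{l\in S_k}\pi_l}.$$
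Let $z_{k+1}$ be the projection of $z+\hat x$ onto the convex set $\{g\in V:\|g-z\|\le r\}$, and finally return $z_J$. By minimality of $M_k$, all inputs lie in $(1+16/\kappa)V$.

Condition on the outputs and noises indexed by $S_0,\dots,S_{k-1}$. These determine $z$ and are independent of those indexed by $S_k$. Suppose $x=g^\dagger-z$ satisfies $\|x\|\le r$. Each product of two braces in the numerator has mean
$$\omega(\|x+2r\phi_j\|^2)-\omega(\|x-2r\phi_j\|^2)=8rx_j\,\omega'(\xi_j),\qquad \xi_j\in[r^2,9r^2].$$
Hence $\mathbb E\hat x_j=\kappa_jx_j$ with $\kappa_j\in[\kappa,1]$. By (S1.1), $\|x-\mathbb E\hat x\|\le(1-3\kappa/4)r$.

For centered jointly Gaussian $X,Y$, we have $\operatorname{Var}(XY)\le2\operatorname{Var}X\operatorname{Var}Y$. Also $\pi_l\operatorname{Var}\{y_l-f_l(z)\}\le2\omega(r^2)$, because $r\ge m^{-s}$. Lemma 1 now gives
$$\operatorname{Var}\hat x_j\lesssim\frac{\omega(r^2)\,\omega(16r^2)}{r^2\omega'(r^2)^2\sum_{l\in S_k}\pi_l}\lesssim\frac{r^2(J-k)^2}{m}.$$

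A Gaussian polynomial $X$ of degree two satisfies $\|X\|_{L_{2q}}\le(2q-1)\|X\|_{L_2}$ for $q\ge1$ (Janson, 1997, Chapter 5). Take $q=\max(1,3s)$. The Minkowski and Markov inequalities yield
$$\mathbb P\big(\|\hat x-\mathbb E\hat x\|>\kappa r/4\big)\lesssim\Big\{\frac{M_k(J-k)^2}{m}\Big\}^q\lesssim(J-k)^{2q}(r_J/r_k)^3 .$$
Outside this failure event, $\|z_{k+1}-g^\dagger\|\le r_{k+1}$, because the convex set contains $g^\dagger$. If the first failure is at stage $k$, the final error is at most $r_k+\sum_{i\ge k}r_i\lesssim r_k$. Therefore
$$\mathbb E\|z_J-g^\dagger\|^2\lesssim r_J^2\Big\{1+\sum_{k<J}(J-k)^{2q}(1-\kappa/2)^{J-k}\Big\}\lesssim m^{-2s}.$$

### S2.2 The bound $R_{n,\infty}\gtrsim n^{-2s}$

Let $g^\dagger$ be uniform on the centered sphere of radius $\rho=\lambda_{4n}^{1/2}$ in $E_{2n}$. The law of $y$ does not depend on $g^\dagger$. The conditional law of each run depends on $g^\dagger$ only through its inner products with the inputs chosen so far. Any procedure can therefore be simulated from $n$ adaptive linear measurements of $g^\dagger$.

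Granting extra measurements if necessary, we may take these to be along orthonormal directions in $E_{2n}$. After $i$ measurements, the unmeasured component is conditionally uniform on a centered sphere in a space of dimension $2n-i$. The next measurement multiplies its expected squared radius by $1-1/(2n-i)$. These $n$ factors have product $1/2$, so the Bayes risk is at least $\rho^2/2$.

### S2.3 The bound $R^{\rm or}\gtrsim m_*^{-2s}$

Exact outputs can carry infinite information, so we blur them with a nuisance component. Let $M=\lceil C_2m_*\rceil$ with $C_2\ge2$, and $\rho^2=c_0(4M)^{-2s}/2$. Take $g^\dagger=G+G'\in V$, where $G$ and $G'$ are independent and uniform on the centered balls of radius $\rho$ in $E_M$ and $E_{2M}$.

Put $w=\omega(2\rho^2)$ and $S=\{l:\sigma_l^2\le w\}$. Since $N(w,0)\le m_*$,
$$|S|\le2m_*,\qquad\sum_{l\notin S}w/\sigma_l^2\le2m_* .$$
Each $y_l-f_l(0)$ has second moment at most $2w+\sigma_l^2$. Write $\mathsf h$ for differential entropy. The Gaussian maximum entropy bound gives
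$$I(g^\dagger;y_{S^c}\mid F,y_S)\le\tfrac12\sum_{l\notin S}\log(1+2w/\sigma_l^2)\le2m_*,\qquad \mathsf h(y_S\mid F)\le\tfrac{|S|}2\log(6\pi ew).$$

Let $\chi$ be the conditional characteristic function of $y_S$ given $(F,G)$, and let $G''$ be an independent copy of $G'$. Averaging over $F$ gives
$$\mathbb E|\chi(\theta)|^2\le\mathbb E\exp\{-|\theta|^2\omega(\|G'-G''\|^2)\}.$$
By concavity, $\omega(\|G'-G''\|^2)\ge w\|G'-G''\|^2/(4\rho^2)$. Also $\mathbb P(\|G'-G''\|\le t\rho)\le t^{2M}$ and $|S|\le M$. By Plancherel's theorem, a conditional density $\mathsf p$ of $y_S$ exists almost surely, and
$$\mathbb E\int\mathsf p^2\le(\pi w)^{-|S|/2}\,\mathbb E\Big(\frac{\rho}{\|G'-G''\|}\Big)^{|S|}\le2(\pi w)^{-|S|/2}.$$
Jensen's inequality gives $\mathsf h(y_S\mid F,G)\ge-\log\mathbb E\int\mathsf p^2$. By the chain rule,
$$I(G;F,y)\le\tfrac{|S|}2\log(6e)+\log2+2m_*\le6m_* .$$
For large $C_2$, Lemma 2 with $Q=1$ shows that every estimate of $G$ errs by more than $\rho/2$ with probability at least $1/2$. Thus $R^{\rm or}\ge\rho^2/8$. ∎

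## S3. Proof of the Upper Bound in Theorem 2

The first lemma constructs the design for one wave.

**Lemma 3.** *Let $z\in V$, $0<r\le\lambda_1^{1/2}$, $M\in\mathbb N$ and $U=\{g\in V:\|g-z\|\le r\}$. There are a set $X\ni z$ of at most $CM\log^C(eM)$ inputs and an orthogonal projection $\Pi$ onto a subspace of $\operatorname{span}\{K_g:g\in X\}$ with the following properties. For $g,g'\in U$, the vectors $a_g=\Pi(K_g-K_z)$ satisfy*

- *(i) $\|a_g-a_{g'}\|_K^2\lesssim\beta(r^2)\|g-g'\|^2$;*
- *(ii) $\|g-g'\|^2\lesssim\|a_g-a_{g'}\|_K^2/\beta(r^2)+M^{-2s}$;*
- *(iii) $\|K_g-K_z-a_g\|_K^2\lesssim(r^{2\nu}+M^{-2s})\log(e+1/r)$.*

*Proof.* Let $h=Ar$, with a constant $A\ge4$ chosen below, and put $\beta_h=\beta(h^2)$. Include $z$ and $z\pm h\phi_j$, $j\le M$, in $X$. The vectors
$$d_0=K_{z+h\phi_1}+K_{z-h\phi_1},\qquad d_j=K_{z+h\phi_j}-K_{z-h\phi_j}\quad(1\le j\le M)$$
are orthogonal by symmetry. They satisfy $2\le\|d_0\|_K^2\le4$ and $\|d_j\|_K^2=2\omega(4h^2)\asymp h^2\beta_h$ for $j\ge1$. The range of $\Pi$ will always contain them.

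*Proof of (ii).* Put $x=g-z$, $x'=g'-z$, $u=\|x\|^2$, $u'=\|x'\|^2$ and $\Delta=\|a_g-a_{g'}\|_K$. For $j\ge1$, we have $\langle K_g,d_j\rangle_K=H(u,x_j)$, where
$$H(u,\xi)=\omega(u+h^2+2h\xi)-\omega(u+h^2-2h\xi).$$
For $0\le u\le r^2$ and $|\xi|\le r$, both arguments lie in $[h^2/2,2h^2]$. Lemma 1 gives
$$\partial_\xi H\asymp h\beta_h,\qquad|\partial_uH|\lesssim|\xi|\beta_h/h. \tag{S3.1}$$
By Bessel's inequality, $\sum_{j=1}^M\{H(u,x_j)-H(u',x_j')\}^2\lesssim h^2\beta_h\Delta^2$. Changing one argument of $H$ at a time, we obtain
$$\|P_M(x-x')\|\le C_3\big(\beta_h^{-1/2}\Delta+rh^{-2}|u-u'|\big). \tag{S3.2}$$

When $h\le1$, the constant $C_3$ does not depend on $A$. Fix $A$ with $A^2\ge4C_3$ for this constant. As $|u-u'|\le2r\|x-x'\|$, the last term of (S3.2) contributes at most $\|x-x'\|/2$. Now (S1.1) and $\beta_h\asymp\beta(r^2)$ give (ii).

When $h>1$, we have $r\asymp h\asymp1$. The unit vectors $K_{z\pm h\phi_1}$ lie in the range of $\Pi$, and $\omega'$ is bounded below on bounded intervals. Hence
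$$\big|\,\|x\pm h\phi_1\|^2-\|x'\pm h\phi_1\|^2\big|\lesssim\Delta .$$
Averaging over the two signs gives $|u-u'|\lesssim\Delta$, and (ii) again follows from (S3.2) and (S1.1).

*Proof of (i) and (iii) for $\nu\le1$.* Let $\Pi$ project onto the span of $d_0,\dots,d_M$. By (S3.1), the directions $d_1,\dots,d_M$ contribute at most $C\beta_h\|x-x'\|^2$ to $\Delta^2$. The direction $d_0$ contributes at most $Ch^2\beta_h^2\|x-x'\|^2$, and $h^2\beta_h\le1$. This proves (i). The left side of (iii) is at most $2\omega(r^2)$, so Lemma 1 proves (iii).

*Proof of (i) and (iii) for $\nu>1$.* We enlarge $X$ and let $\Pi$ project onto the span of all $K_g$, $g\in X$. Since $\beta\asymp1$, (i) follows from $\Delta^2\le2\omega(\|g-g'\|^2)$.

For (iii), we first approximate $\{K_g:g\in U\}$ by a subspace of low dimension. By (S1.2), the functions
$$\Xi_x(t)=e^{-t\|x\|^2}\bigoplus_{k\ge0}\Big\{\frac{(2t)^k}{k!}\Big\}^{1/2}x^{\otimes k},$$
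viewed in the vector-valued space $L_2(\mu)$, have the same inner products as the vectors $K_{z+x}$. Discarding $t>r^{-2}$ costs $O(r^{2\nu})$ in squared norm.

For $t\le r^{-2}$, expand the exponential. The term with tensor degree $k$ and exponential degree $i$ has norm at most
$$2^{k/2}(k!)^{-1/2}(i!)^{-1}(tr^2)^{(k+2i)/2}.$$
Let $k_0=\lfloor\nu\rfloor+1$. Discarding all terms with $k+2i\ge k_0$ costs at most $C\int_0^{r^{-2}}(tr^2)^{k_0}\mu(dt)\lesssim r^{2\nu}$.

Each of the finitely many remaining terms has the form $\|x\|^{2i}b_{k,i}(t)\,x^{\otimes k}$, with $b_{k,i}$ independent of $x$. Since $k+2i\le\nu$, we have $\int b_{k,i}^2\,d\mu\lesssim\log(e+1/r)$. Keep only those coordinates of $x^{\otimes k}$ whose indices satisfy $j_1\cdots j_k\le M$. There are at most $M\log^k(eM)$ of them, and
$$\sum_{j_1\cdots j_k>M}x_{j_1}^2\cdots x_{j_k}^2\le M^{-2s}\Big(\sum_jj^{2s}x_j^2\Big)^k\lesssim M^{-2s}.$$
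So all $\Xi_{g-z}$, $g\in U$, lie within distance $\epsilon$ of one subspace of dimension $D\lesssim M\log^{k_0}(eM)$, where
$$\epsilon^2=C(r^{2\nu}+M^{-2s})\log(e+1/r)\ge M^{-2s}.$$

If $\epsilon\ge1$, (iii) is trivial. Otherwise add $J=D\lceil2+\log\epsilon^{-2}\rceil$ points of the compact set $U$ to $X$. Choose each to maximize the distance of $K_g$ from the span of those already added. Let $\varrho$ be the maximal distance at the end. The Gram matrix of the added points has determinant at least $\varrho^{2J}$ and trace $J$. Its $J-D$ smallest eigenvalues sum to at most $J\epsilon^2$. The arithmetic–geometric mean inequality gives
$$\varrho^{2J}\le(J/D)^D(2\epsilon^2)^{J-D}.$$
By the choice of $J$, $\varrho^2\lesssim\epsilon^2$ and $J\lesssim M\log^{k_0+1}(eM)$. This proves (iii). ∎

The second lemma analyzes least squares with the resulting surrogate. Note that $W_l(a_g)$ is a known linear combination of runs. Write $N_S$ for the sum defining $N$, restricted to $l\in S$.

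**Lemma 4.** *Fix $z$, an orthogonal projection $\Pi$, a finite set $\mathcal G$ of inputs and a set $S$ of outputs. Put $a_g=\Pi(K_g-K_z)$, and suppose that, for some $w>0$,*
$$\min_{g\in\mathcal G}\|a_g-a_{g^\dagger}\|_K^2\le w,\qquad\|K_{g^\dagger}-K_z-a_{g^\dagger}\|_K^2\le v .$$
*Let $\hat g$ minimize $\sum_{l\in S}\{y_l-f_l(z)-W_l(a_g)\}^2/(w+v+\sigma_l^2)$ over $\mathcal G$. Then*
$$\mathbb P\big(\|a_{\hat g}-a_{g^\dagger}\|_K^2>4e^6w\big)\le|\mathcal G|\,e^{-N_S(w,v)}.$$

*Proof.* Put $\pi_l=(w+v+\sigma_l^2)^{-1}$, $A_l=W_l(a_{g^\dagger}-a_g)$ and $\xi_l=y_l-f_l(z)-W_l(a_{g^\dagger})$. By orthogonality, $\xi_l$ is independent of $A_l$, and $\pi_l\operatorname{Var}\xi_l\le1$. Up to a term free of $g$, the criterion is $Y_g=\sum_{l\in S}\pi_l(A_l^2+2A_l\xi_l)$.

If $\|a_g-a_{g^\dagger}\|_K^2>4e^6w$, integrating first over $\xi_l$ gives
$$\mathbb Ee^{-Y_g/4}\le\prod_{l\in S}\mathbb Ee^{-\pi_lA_l^2/8}\le\prod_{l\in S}(1+e^6\pi_lw)^{-1/2}\le e^{-3N_S(w,v)}.$$
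The last step uses $\log(1+e^6t)\ge6t$ on $[0,1]$. For a point $g_0$ attaining the minimum in the hypothesis, the same calculation gives
$$\mathbb Ee^{Y_{g_0}/4}\le\prod_{l\in S}(1-3\pi_lw/4)^{-1/2}\le e^{N_S(w,v)}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(Y_g\le Y_{g_0})\le\mathbb Ee^{(Y_{g_0}-Y_g)/8}\le e^{-N_S(w,v)}$. A union bound finishes the proof. ∎

*Proof of the upper bound.* Order the outputs so that $\sigma_l$ is nondecreasing, and let $S_b=\{l:l\equiv b\pmod B\}$ for $1\le b\le B$. The terms of $N$ are then nonincreasing and at most one, so $N_{S_b}\ge N/B-1$.

Put $\bar m_b=\min(n,m_b)$. We construct estimates $z_b\in V$ that use $b$ waves, at most $bn/B$ runs, and only the outputs in $S_1,\dots,S_b$. They take finitely many values and satisfy
$$\mathbb P(\|z_b-g^\dagger\|>r_b)\le bL^{-2s},\qquad r_b=\min(\lambda_1^{1/2},\Lambda_b\bar m_b^{-s}), \tag{S3.3}$$
for deterministic numbers $1\le\Lambda_b\lessapprox1$. Start with $z_0=0$ and $\Lambda_0=\max(1,\lambda_1^{1/2})$.

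Given $z_b$, let $\Lambda=C_4\ell^{C_4}$, with $C_4$ large in terms of the preceding constants. If $\bar m_{b+1}\le\Lambda\bar m_b$, take $z_{b+1}=z_b$ and $\Lambda_{b+1}=\Lambda^s\Lambda_b$. Otherwise $\bar m_b=m_b<m_{b+1}$, so
$$N(w_b,u_b^\nu)=m_{b+1},\qquad\text{where } w_b=\beta(u_b)m_{b+1}^{-2s}.$$

Run the design of Lemma 3 with $z=z_b$, $r=r_b$ and $M=\lfloor\bar m_{b+1}/\Lambda\rfloor\ge1$. For large $C_4$, it has at most $n/B$ points. Let $z_{b+1}$ be the estimate of Lemma 4, using the outputs $S_{b+1}$ and an $M^{-s}$-net $\mathcal G$ of $U$ with $\log|\mathcal G|\lesssim M$. These outputs are independent of $z_b$. If $g^\dagger\in U$, the hypotheses of Lemma 4 hold with
$$w=C\beta(r_b^2)M^{-2s},\qquad v=C\ell\,(r_b^{2\nu}+M^{-2s}).$$

Since $r_b^2\le\Lambda_b^2u_b$, Lemma 1 gives $w\gtrsim w_b/\Lambda_b^2$. Also $w\gtrsim M^{-2s}$. Comparing the sums term by term,
$$N_{S_{b+1}}(w,v)\gtrsim\frac{N_{S_{b+1}}(w_b,u_b^\nu)}{\ell\Lambda_b^{2\nu+2}}\ge\frac{\Lambda M/B-1}{\ell\Lambda_b^{2\nu+2}}.$$
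For large $C_4$, the left side exceeds $\log|\mathcal G|+2s\ell$. By Lemma 4 and Lemma 3(ii),
$$\|z_{b+1}-g^\dagger\|\lesssim M^{-s}\lesssim\Lambda^s\bar m_{b+1}^{-s},$$
except with additional probability $L^{-2s}$. It remains to respect the cap $\lambda_1^{1/2}$ in (S3.3). If the bound just obtained exceeds $\lambda_1^{1/2}$, take $z_{b+1}=0$ instead. This proves (S3.3) for $b+1$.

Since $\bar m_B\le L$, the risk of $z_B$ is at most $r_B^2+4\lambda_1BL^{-2s}\lessapprox\bar m_B^{-2s}$. ∎

## S4. Proof of the Lower Bound in Theorem 2

By Section S2.2, it suffices to prove $m_B^{-2s}\lessapprox R_{n,B}$. Set
$$\delta=\frac1{4B+2},\qquad\eta=\frac{\delta^2}L,\qquad Q=\lceil2n/\eta\rceil,$$
so that $\log Q\asymp\ell$.

For $T\ge1$, split (S1.2) into $K^-+K^+$ according to whether $t\le T$ or $t>T$. Realize $F=F^-+F^+$ with independent parts, and put $v=\mu((T,\infty))$. For a finite set $X$ of inputs, let $q_X(g)$ be the squared norm of the projection of the unit vector $K_g^+/\sqrt v$ onto $\operatorname{span}\{K^+_{g'}:g'\in X\}$. This is the fraction of the variance of $f_l^+(g)$ explained by the values of $f_l^+$ on $X$.

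The first lemma says that a design is informative about $F^+$ only near a short list of points.

**Lemma 5.** *Suppose $T=4\rho^{-2}\log Q$ and $|X|\le n$. Then $\{g:q_X(g)>\eta\}$ is covered by $Q$ closed balls of radius $\rho/2$, whose centers are measurable functions of $X$.*

*Proof.* Suppose the set contains $Q$ points at mutual distances greater than $\rho/2$. Their correlations under $K^+$ are at most $e^{-T\rho^2/4}=1/Q$, so their correlation matrix has operator norm at most 2. The projection defining $q_X$ has rank at most $n$. Hence the sum of $q_X$ over these points is at most $2n\le Q\eta$, a contradiction.

Now go through a fixed countable dense subset of $L_2(\Omega)$. Select each point with $q_X>\eta$ that is more than $\rho/2$ from all points selected earlier. Fewer than $Q$ points are selected. Their closed balls cover the set, because it is open. ∎

Let $\mathbb P$ be the law of the experiment under some prior on $g^\dagger$. Define a second law $\widetilde{\mathbb P}$, under which runs still return values of $F^-+F^+$, but
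$$y_l=f_l^-(g^\dagger)+\sqrt v\,\zeta_l+\sigma_l\varepsilon_l, \tag{S4.1}$$
with $\zeta\sim\mathcal N(0,I_L)$ independent of everything else. Thus the fine scales at $g^\dagger$ are replaced by noise.

**Lemma 6.** *Let $X$ be the inputs used by any procedure with at most $n$ runs. For every event $\mathcal E$ determined by $g^\dagger$ and the procedure's data,*
$$\mathbb P(\mathcal E)\le\widetilde{\mathbb P}(\mathcal E)+\mathbb P\{q_X(g^\dagger)>\eta\}+\delta .$$

*Proof.* Condition on $g^\dagger$, $F^-$, $\varepsilon$ and the randomization, which have the same joint law in both experiments. Under $\mathbb P$, (S4.1) holds with $\zeta=F^+(g^\dagger)/\sqrt v$.

List the inputs in the order of their selection, and stop just before the first one that would make $q_X(g^\dagger)$ exceed $\eta$. Apply Gram–Schmidt to their kernel sections for $K^+$, obtaining orthonormal vectors $e_i$. Let $Z_i\in\mathbb R^L$ be the corresponding linear combinations of the values of $F^+$, and put $c_i=\langle K^+_{g^\dagger},e_i\rangle_{K^+}/\sqrt v$. After stopping, or when an input adds no new direction, let $c_i=0$ and let $Z_i$ be an independent standard normal vector.

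The stopped data are the same function of $(\zeta,Z_1,\dots,Z_n)$ under both laws. Each $c_i$ is a function of $(\zeta,Z_1,\dots,Z_{i-1})$, and $q=\sum_ic_i^2\le\eta$.

Under $\widetilde{\mathbb P}$, the vectors $\zeta,Z_1,\dots,Z_n$ are independent and standard normal. Under $\mathbb P$ with a fixed design, the $Z_i$ are independent and standard normal, and
$$\zeta\mid Z_1,\dots,Z_n\sim\mathcal N\big(\Sigma,(1-q)I_L\big),\qquad\Sigma=\sum_ic_iZ_i .$$
The resulting formula for the joint density also holds for an adaptive design. Indeed, that density is the density of $\zeta$ times the successive conditional densities of the $Z_i$, and each factor equals its fixed-design version at the realized inputs.

Under $\widetilde{\mathbb P}$, given $\zeta$, the vector $\Sigma$ is a sum of martingale differences. Hence $\widetilde{\mathbb E}|\zeta-\Sigma|^2\le L(1+\eta)$. The relative entropy of the stopped $\widetilde{\mathbb P}$ with respect to the stopped $\mathbb P$ is therefore
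$$\widetilde{\mathbb E}\Big\{\frac L2\log(1-q)+\frac{|\zeta-\Sigma|^2}{2(1-q)}-\frac{|\zeta|^2}2\Big\}\le\frac{L\eta}{1-\eta}\le2\delta^2 .$$
By Pinsker's inequality, their total variation distance is at most $\delta$. Under either law, stopping changes nothing on $\{q_X(g^\dagger)\le\eta\}$. Intersect $\mathcal E$ with this event and remove the conditioning. ∎

*Proof of the lower bound.* We choose integers $M_0,\dots,M_B$ recursively, independently of the procedure, with
$$m_b\le M_b\lessapprox m_b,\qquad M_{b+1}\ge2M_b .$$
Put $\rho_b^2=c_0(2M_b)^{-2s}/(B+1)$. Take $g^\dagger=G_0+\dots+G_B$, with independent $G_b$ uniform on the centered ball of radius $\rho_b$ in $E_{M_b}$. These spaces are orthogonal, and $g^\dagger\in V$. We prove the following statement by induction.

> $(\mathcal P_b)$ For any $Q$ points of $E_{M_b}$ computed from the data after $b$ waves, the probability that one of them is within $\rho_b/2$ of $G_b$ is at most $(2b+1)\delta$.

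The proof of $(\mathcal P_b)$ will be valid for every choice of the later dimensions.

Since $K(g,g)=1$, the vector $y$ is independent of $g^\dagger$. So $(\mathcal P_0)$ holds if we choose $M_0\asymp\ell$ with $Q2^{-M_0}\le\delta$.

Assume $(\mathcal P_b)$, and take $T=4\rho_b^{-2}\log Q$. The set $X$ of inputs in the first $b+1$ waves is determined by the data after $b$ waves. Project the centers given by Lemma 5 onto $E_{M_b}$. Then $(\mathcal P_b)$ gives
$$\mathbb P\{q_X(g^\dagger)>\eta\}\le(2b+1)\delta .$$
By Lemma 6, it remains to show that the event in $(\mathcal P_{b+1})$ has probability at most $\delta$ under $\widetilde{\mathbb P}$.

Under $\widetilde{\mathbb P}$, reveal $F^-$, $F^+$, the randomization and all $G_j$ with $j\ne b+1$. These are independent of $(G_{b+1},\zeta,\varepsilon)$, and together with $y$ they determine all the data. Subtract the known value $f_l^-(g^\dagger-G_{b+1})$ from $y_l$. What remains is independent Gaussian noise of variance $v+\sigma_l^2$, plus a signal with second moment at most
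$$2\rho_{b+1}^2\int_0^Tt\,\mu(dt)\le4\beta(1/T)\,m_{b+1}^{-2s}.$$
Here we used Lemma 1 and only the requirement $M_{b+1}\ge m_{b+1}$. The mutual information $I$ between $G_{b+1}$ and everything now observed thus satisfies
$$I\le\frac12\sum_{l=1}^L\log(1+t_l),\qquad t_l=\frac{4\beta(1/T)\,m_{b+1}^{-2s}}{v+\sigma_l^2}.$$

We have $1\le Tu_b\lessapprox1$, so Lemma 1 gives $\beta(1/T)\lessapprox\beta(u_b)$ and $u_b^\nu\lessapprox v$. With $w_b=\beta(u_b)m_{b+1}^{-2s}\le1$, it follows that
$$t_l\lessapprox\frac{w_b}{u_b^\nu+\sigma_l^2}\le L^{2s\nu}.$$
The inequality $\log(1+t)\le\{1+\log(1+t)\}\,t/(1+t)$ and the definition (3.2) now give
$$I\lessapprox\sum_l\frac{t_l}{1+t_l}\lessapprox N(w_b,u_b^\nu)\le m_{b+1}.$$

This bound does not depend on $M_{b+1}$. Choose $M_{b+1}=\lceil C_5\ell^{C_5}m_{b+1}\rceil$, with $C_5$ so large that $M_{b+1}\ge2M_b$ and the bound of Lemma 2 is at most $\delta$. This proves $(\mathcal P_{b+1})$.

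Finally, apply $(\mathcal P_B)$ to the projection of $\hat g$ onto $E_{M_B}$. Its error exceeds $\rho_B/2$ with probability at least $1/2$. Hence $R_{n,B}\ge\rho_B^2/8$, and $m_B^{-2s}\lessapprox\rho_B^2$. ∎

## S5. Proof of Corollary 1

With $\alpha_0=0$, the exponents are nondecreasing and satisfy
$$\alpha_{b+1}=\min\{1,(1+2s\bar\nu\alpha_b)/(2s+1)\}.$$
Put $w=\beta(u_b)m_{b+1}^{-2s}$ and $v=u_b^\nu$. By Lemma 1 and the definition of $N$,
$$\frac vw\approx m_{b+1}^{2s}m_b^{-2s\bar\nu},\qquad N(w,v)=\frac{N(w+v,0)}{1+v/w}.$$

For part 1, we may assume $m_*>1$. Since $m_b\le m_{b+1}\le m_*$, Lemma 1 gives $\omega(m_*^{-2s})\lesssim w$ if $\nu>1$, and $\omega(m_*^{-2s})\lessapprox v$ if $\nu\le1$. Hence $m_*\lessapprox N(w+v,0)$. By (3.2),
$$m_*\lessapprox m_{b+1}+m_{b+1}^{2s+1}m_b^{-2s\bar\nu}.$$
Induction gives $m_*^{\alpha_b}\lessapprox m_b$, and Theorem 2 proves part 1.

Without noise, $N(\cdot,0)=L$, so $m_*=L$. Either $m_{b+1}=m_b$ or $L=m_{b+1}(1+v/w)$. Induction now also gives $m_b\lessapprox L^{\alpha_b}$, which proves the rate in part 2. If $R_{n,B}\le L^{-2s\alpha}$, then $L^{2s(\alpha-\alpha_B)}\le C\log^C(enL)$. For large $L$, this forces $n\ge\exp(L^c)$.

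The first assertion of part 3 follows from Theorem 1, part 1, and part 2 with $n=L$. The geometric sum in $\alpha_B$ reaches $2s+1$ after finitely many terms exactly when its ratio exceeds $2s/(2s+1)$, that is, when $\nu>1$. ∎

## S6. Proof of Corollary 2

Let $\mathcal A$ be the square root of the integral operator of $\Psi$, so that $\|g\|_\Psi=\|\mathcal Ag\|$. The change of variables $g\mapsto\mathcal Ag$ turns $V$ into an ellipsoid with exponent $s'=s+p$. It turns the first kernel into (2.1), and the second into the $L_2$ inner product.

Our procedures return estimates in $\mathcal AV$. Their inputs lie in $\mathcal AV$ up to finite linear combinations of the $\phi_j$, so they can be run in the original variables. For $g,g'\in V$, Hölder's inequality gives
$$\|g-g'\|^2\lesssim\|\mathcal A(g-g')\|^{2s/s'}.$$
By Jensen's inequality, upper bounds with exponent $-2s'$ become upper bounds with exponent $-2s$.

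Each lower bound in Sections S2.2, S2.3 and S4 shows that the squared error in a single block $E_M$ has expectation at least $cM^{-2s'}$. Undoing the change of variables multiplies this error by at least $cM^{2p}$. This proves part 1.

For part 2, work in the new variables, where we may identify $K_g$ with $g$ and $f_l(0)=0$. Section S2.2 applies unchanged, because its prior has constant norm. Section S2.3 uses only the increment variances and the monotonicity and concavity of $\omega$. Both lower bounds therefore hold.

For the upper bound, let $M=\lfloor c\min(n,m_*)\rfloor$ with $c$ small. If $M=0$, return zero. Otherwise make one wave of runs at $\phi_1,\dots,\phi_M$. Apply Lemma 4, whose proof holds for any kernel, with $z=0$, $\Pi=P_M$, all outputs, $w=v=CM^{-2s'}$ and an $M^{-s'}$-net of $\mathcal AV$. Since $N(w,w)\ge N(w,0)/2\ge m_*/2$, the squared error is $O(M^{-2s'})$ except with probability $\exp(CM-m_*/2)\le e^{-M}$. The risk is thus $O(M^{-2s'})$ in the new variables, and $O(M^{-2s})$ in the original ones. ∎
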